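# Breakdown Point of the Median Estimator in Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The median estimator of Hobza, Pardo and Vajda fits a logistic regression by the $L_1$-method after adding uniform noise to the binary responses. We ask what fraction of contaminated responses it can resist when the regressors are clean. Resistance means that, in large samples, the expected deviance on clean data stays within a constant factor of the optimum, however strong the signal. For smooth positive regressor densities with suitably decaying tails, and true decision boundaries at a bounded distance from the origin, we find the exact breakdown point of a class of M-estimators with bounded criteria. Consider centred normal regressors and a true intercept not exceeding, in absolute value, the standard deviation of the linear predictor. The median estimator then has breakdown point exactly $1/5$ at every level of enhancement, and the bound on the intercept is sharp. In the same models, taking the signed power $1+\sqrt2$ of the centred smoothing noise raises the breakdown point to $1/3$, which no estimator exceeds.

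**Key words:** Logistic regression, Median estimator, Statistical smoothing, Bianco and Yohai estimator, Mislabelling, Breakdown point.

**AMS Subject Classification:** 62F35, 62J12.

## 1 Introduction and basic concepts

We consider independent copies $(x_1,Y_1),\dots,(x_n,Y_n)$ of a pair $(x,Y)$, where the regressor $x\in\mathbb R^d$ has distribution $Q$ and the binary response satisfies

$$\Pr(Y=1\mid x)=(1-\varepsilon)\,\pi(x^T\beta_0)+\varepsilon\, q(x),\qquad \pi(t)=\frac{e^t}{1+e^t}. \tag{1.1}$$

The parameter $\beta_0$ belongs to a set $\mathcal B\subseteq\mathbb R^d$, and $q:\mathbb R^d\to[0,1]$ is an unknown measurable function. For example, $q=1-\pi(x^T\beta_0)$ means that each response is flipped with probability $\varepsilon$ (cf. Copas (1988), Hung et al. (2018)). The family (1.1) grows with $\varepsilon$.

Hobza, Pardo and Vajda (2008) proposed to smooth the responses by uniform noise and to fit the median of the smoothed data. A similar smoothing of counts is due to Machado and Santos Silva (2005). In simulations from models of the form (1.1), this *Med-estimator* outperformed the established robust estimators for heavy contamination and large samples. Further asymptotic results and simulations were given by Hobza et al. (2012, 2017).

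The best known property of a median is its breakdown point $1/2$. How much of it survives the smoothing, and does the answer depend on the noise?

Boundedness of the estimate is not a suitable criterion here. A constant estimator is bounded (Davies and Gather (2005)), and the MLE fails by shrinking towards zero (Croux et al. (2002)). In the spirit of Sakata and White (1995), we define breakdown through a measure of performance. Put $\lambda(t)=\ln(1+e^{-t})$, $t=x^T\beta$ and $t_0=x^T\beta_0$. The expected deviance of $\beta$ on *clean* data is

$$D(\beta,\beta_0)=E\left[\pi(t_0)\lambda(t)+\pi(-t_0)\lambda(-t)\right]=E\lambda(|t|)+E\,|t|\,\pi(-t_0\operatorname{sign}t). \tag{1.2}$$

It is minimal at $\beta=\beta_0$, and Jensen's inequality gives

$$D(\beta,\beta_0)\ge\lambda(E|t|)+E\,|t|\,\pi(-|t_0|). \tag{1.3}$$

**Definition 1.1** A possibly randomized estimator $\beta_n$ *resists* the level $\varepsilon$ if there is $K<\infty$ such that, under (1.1), for all $\beta_0\in\mathcal B$ and all $q$,

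$$\Pr\big(\beta_n\text{ is defined and }D(\beta_n,\beta_0)\le K\,D(\beta_0,\beta_0)\big)\underset{n\to\infty}{\longrightarrow}1.$$

Its *breakdown point* $\varepsilon^*$ is the supremum of the resisted levels, or zero if there are none.

**Definition 1.2** Let $a>0$, $k\ge1$, and let $S_{ij}$ be uniform on $(-1,1)$, independent mutually and of the data. Put

$$Z_{ij}=Y_i+\tfrac12+\tfrac12\operatorname{sign}(S_{ij})|S_{ij}|^a,\qquad \varphi_a(t)=1+\tfrac12\operatorname{sign}(t)\big(1-e^{-a|t|}\big).$$

The *$(a,k)$-Med estimator* minimizes $\sum_{i=1}^n\sum_{j=1}^k|Z_{ij}-\varphi_a(x_i^T\beta)|$ over $\beta\in\mathbb R^d$.

For $a=1$ this is the $k$-enhanced Med-estimator of Hobza et al. (2008). For $r\ge0$, the expectation of $\operatorname{sign}(Z_{ij}-\varphi_a(r))$ is $e^{-r}$ given $Y_i=1$ and $-1$ given $Y_i=0$. By symmetry,

$$\pi(|r|)\,E\left[\operatorname{sign}(Z_{ij}-\varphi_a(r))\mid Y_i\right]=Y_i-\pi(r),\qquad r\in\mathbb R. \tag{1.4}$$

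In particular, $\varphi_a(x_i^T\beta_0)$ is the conditional median of $Z_{ij}$ in the clean model. The next definition allows us to treat these estimators together with their competitors.

**Definition 1.3** Let $\psi_i(r)=\psi(Y_i,U_i,r)\in[-1,1]$, where the $U_i$ are i.i.d. and independent of the data, and $E\psi(y,U_i,r)=y-\pi(r)$ for $y\in\{0,1\}$. For a weight function $w$, a *$w$-estimator* is a global minimizer over $\mathbb R^d$ of

$$\sum_{i=1}^n\int_{x_i^T\beta}^{0}\psi_i(r)\,w(r)\,dr. \tag{1.5}$$

Its *index* is

$$\alpha=\frac{\int_0^\infty r\,\pi(-r)\,w(r)\,dr}{\int_0^\infty r\,w(r)\,dr}\in(0,1/2). \tag{1.6}$$

Take $\psi_i(r)=\pi(|r|)k^{-1}\sum_j\operatorname{sign}(Z_{ij}-\varphi_a(r))$. By (1.4) and $\varphi_a'(r)=\frac a2e^{-a|r|}$, the $(a,k)$-Med estimator is a $w$-estimator with

$$w_a(r)=e^{-a|r|}+e^{-(a+1)|r|},\qquad \alpha=\frac{a^2}{a^2+(a+1)^2}. \tag{1.7}$$

The choice $\psi_i(r)=Y_i-\pi(r)$ gives the usual weight representation of proper losses (cf. Reid and Williamson (2010)). With $w=w_a$ it corresponds to $k=\infty$, i.e. to averaging the criterion over the noise.

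**Remark 1.1** Earlier breakdown results for robust logistic regression concern explosion of the estimate at a fixed sample or a fixed $\beta_0$. A recent example is Valdora and Yohai (2026), who allow contaminated regressors and obtain a lower bound depending on $\beta_0$. In learning theory, Diakonikolas et al. (2020) recover a separating hyperplane by a bounded loss for any mislabelling rate below $1/2$. Their loss has a scale chosen in advance, so that only a direction is estimated. Here the norm is estimated too, and this is the source of our thresholds. We know of no earlier exact threshold, uniform in the signal strength, for the estimators (1.5).

Section 2 shows that, under regularity conditions, $\varepsilon^*=\min\{\alpha_Q,1-2\alpha\}$ for an explicit $\alpha_Q\in(0,\alpha]$. It also gives a finite-sample guarantee below this level. Section 3 proves $\alpha_Q=\alpha$ for two families of designs, one of which contains all four normal-regressor models simulated by Hobza et al. (2008), and deduces the values $1/5$ and $1/3$. Section 4 treats the competing estimators.

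## 2 Breakdown theory

Throughout the paper we assume the following conditions.

**(c1)** Either $x=\xi$ and $\mathcal B=\mathbb R^d$, or $x=(1,\xi^T)^T$ and $\mathcal B=\{\beta:\nu(\beta)\le\mu\}$ for some $0\le\mu<\infty$. Here the *offset* $\nu(\beta)$ is the absolute value of the intercept divided by the norm of the slope vector, with $\nu(0)=0$. Without intercept we put $\nu\equiv0$ and $\mu=0$.

**(c2)** There are a constant $C_0$ and a positive nonincreasing function $f_0$ such that every orthogonal projection of $\xi$ on a plane has a differentiable density $f$ with

$$f(y)\ge f_0(\|y\|),\qquad f(y)+\|\nabla f(y)\|\le C_0(1+\|y\|)^{-4}.$$

If $\xi$ is scalar, this is required of $\xi$ paired with an independent $N(0,1)$ variable.

**(c3)** The weight $w$ is even, positive and bounded, and $\int r^2w(r)\,dr<\infty$.

Condition **(c2)** is a smooth variant of the condition of Diakonikolas et al. (2020). It holds for nonsingular normal distributions and for Student distributions with at least two degrees of freedom.

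The letters $c,C$ denote positive constants depending only on $C_0,f_0,\mu,w,\varepsilon$. In particular, they do not depend on $n,\beta_0,q,k$, nor otherwise on $d$. The indicator function is denoted by $I(\cdot)$.

Write $\beta_0=\|\beta_0\|u$ and $\beta=bv$ with $b\ge 0$ and unit vectors $u\in\mathcal B$ and $v$, chosen arbitrarily for zero vectors. Put

$$B=1+\|\beta_0\|,\quad \bar b=1+b,\quad\theta=\|v-u\|,\quad\sigma=\operatorname{sign}(x^Tu),\quad s=\sigma\, x^T\beta .$$

Further, let $W=\int_{\mathbb R} w$, $M=\int_0^\infty rw(r)\,dr$ and

$$\ell(z)=\int_z^\infty\pi(-r)w(r)\,dr,\qquad V(z)=\int_z^\infty w(r)\,dr,\qquad H_\eta=\ell-\eta V .$$

By Fubini's theorem and the evenness of $w$,

$$\int_0^\infty V=M,\qquad\int_0^\infty\ell=\alpha M,\qquad H_\eta(-r)-H_\eta(r)=(1-2\eta)\int_0^rw. \tag{2.1}$$

We define

$$N(\beta)=EV(s),\qquad\alpha_Q=\inf\frac{E\ell(s)}{EV(s)}, \tag{2.2}$$

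where the infimum extends over all unit vectors $u\in\mathcal B$ and all $\beta\in\mathbb R^d$.

Up to a term not depending on $\beta$, the criterion (1.5) divided by $n$ equals

$$G_n(\beta)=\frac1n\sum_{i=1}^n\int_{s_i}^\infty\sigma_i\,\psi_i(\sigma_ir)\,w(r)\,dr. \tag{2.3}$$

This function is continuous. Moreover, $\inf G_n\le0$ a.s., because $G_n(bu)\to0$ as $b\to\infty$. Its expectation is

$$G(\beta)=E\left[\ell(s)-e_u(x)V(s)\right],\qquad e_u(x)=\Pr\big(2Y-1\ne\operatorname{sign}(x^Tu)\mid x\big). \tag{2.4}$$

**Lemma 2.1** (I) Let $\nu(v)\le R$. The measures $\Pr(x^Tv\in\cdot)$ and $E\,\pi(t_0)I(x^Tv\in\cdot)$ have densities $f_v$ and $h_v$. With constants depending also on $R$,

$$f_v\le C,\quad f_v(0)\ge c,\quad|f_v(r)-f_v(0)|\le C|r|,\quad|h_v(r)-h_v(0)|\le CB|r|.$$

(II) For all $\beta$,

$$c(\theta+1/\bar b)\le E\ell(s)\le N(\beta)\le C(\theta+1/\bar b).$$

(III) We have $Ee^{-|t_0|}\le C/B$ and, for all $\beta$,

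$$cN(\beta)\le D(\beta,\beta_0)\le C\left(\theta+1/\bar b+b\theta^2+b/B^2\right).$$

In particular, $c/B\le D(\beta_0,\beta_0)\le C/B$.

**Proof.** Let $y$ be the projection of $\xi$ on a plane containing the slope vectors of $u$ and $v$, and put $\rho=1+\|y\|$.

(I) In suitable orthonormal coordinates $x^Tv=v_0+v_1y_1$, where $v_1\ge(1+R^2)^{-1/2}$ and $|v_0|\le Rv_1$. Hence

$$f_v(r)=v_1^{-1}\int f\big((r-v_0)/v_1,y_2\big)\,dy_2.$$

The density $h_v$ is the same integral with the additional factor $\pi(t_0)$, whose gradient in $y$ has norm at most $B$. All four bounds follow from **(c2)**.

(II) Now choose coordinates with $x^Tu=\gamma(y_1-y^*)$, where $c\le\gamma\le1$ and $|y^*|\le\mu$. We claim that

$$E\,\rho\, I(|x^Tu|\le\tau\rho)\le C\tau,\qquad\tau>0. \tag{2.5}$$

For $\tau>\gamma/2$ this follows from $E\rho\le C$. For $\tau\le\gamma/2$ the event implies $|y_1-y^*|\le C\tau(1+|y_2|)$, and it suffices to integrate the bound $\rho f(y)\le C_0(1+|y_2|)^{-3}$ over this set.

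Let $\mathcal E$ be the event that $x^Tu$ and $x^Tv$ have opposite signs. On $\mathcal E$,

$$|x^Tu|+|x^Tv|=|x^T(u-v)|\le\theta\rho, \tag{2.6}$$

so that $\Pr(\mathcal E)\le C\theta$.

For the reverse bound write $x^Tv=g_1(y_1-y^*)+g_0+g_2y_2$, where $|g_1|\le1$ and $|g_0|+|g_2|\le C$. We have $f\ge c$ on the unit square centred at $(y^*,0)$. If $g_1\le0$, then $\mathcal E$ covers at least half of this square. If $g_1>0$, it covers a length of at least $\min\{1/2,|g_0+g_2y_2|\}$ on each horizontal segment of the square. In that case

$$\Pr(\mathcal E)\ge c(|g_0|+|g_2|)\ge c\,\|v-(g_1/\gamma)u\|\ge c\theta/2.$$

Thus $c\theta\le\Pr(\mathcal E)\le C\theta$ in all cases.

Choose $\theta_0>0$ so that $\theta\le\theta_0$ implies $\nu(v)\le\mu+1$. For such $\theta$ and $g\in\{\ell,V,\lambda\}$, part (I) gives $c/\bar b\le Eg(|t|)\le C/\bar b$. For $\theta>\theta_0$, both $Eg(|t|)$ and $1/\bar b$ are at most $C\theta$. The assertion now follows from

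$$\max\{\ell(|t|),\ell(0)I(\mathcal E)\}\le\ell(s)\le V(s)\le V(|t|)+W I(\mathcal E).$$

(III) The lower bound follows from (II), since $D(\beta,\beta_0)\ge\frac12E\lambda(s)$ and $\ell\le\lambda\sup w$. Integrating (2.5) in $\tau$ and using $E\rho\le C$, we get

$$E\rho e^{-|t_0|}\le C/B,\qquad E|x^Tu|e^{-|t_0|}\le C/B^2.$$

By (1.2),

$$D(\beta,\beta_0)\le E\lambda(|t|)+E|t|I(\mathcal E)+E|t|e^{-|t_0|}.$$

The first term is at most $C(\theta+1/\bar b)$. The second is at most $Cb\theta^2$ by (2.5) and (2.6). Since $|t|\le b(|x^Tu|+\theta\rho)$, the third is at most $Cb(B^{-2}+\theta/B)\le 2Cb(B^{-2}+\theta^2)$. ■

The next proof uses symmetrization with an offset term, as in Liang et al. (2015).

**Lemma 2.2** Let $0<\kappa\le1$, $0<\delta<1$ and $n\ge d$. With probability at least $1-\delta$, for all $\beta$,

$$|G_n(\beta)-G(\beta)|\le2\kappa N(\beta)+\frac{4W}{\kappa n}\left[(d+1)\ln\frac{2en}{d+1}+\ln\frac2\delta\right].$$

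In particular, $\sup|G_n-G|\to0$ in probability.

**Proof.** By continuity it suffices to consider rational $\beta$. Let $P_n$ and $P$ denote the empirical and the true mean. Fix $r$ and a sign, and put

$$\chi=\pm\sigma\psi(Y,U,\sigma r),\qquad I_\beta=I(\sigma x^T\beta<r),\qquad g_\beta=(\chi+\kappa)I_\beta.$$

Define

$$T_r=\sup_\beta\left[(P_n-P)\chi I_\beta-2\kappa PI_\beta\right]=\sup_\beta\left[(P_n-P)g_\beta-\kappa(P_n+P)I_\beta\right].$$

Take an independent second sample. Let $a_i$ be the difference of the values of $g_\beta$ at the $i$-th members of the two samples, and $m_i\in\{0,1,2\}$ the sum of the corresponding values of $I_\beta$. Then $a_i^2\le8m_i$. Jensen's inequality and symmetrization by independent random signs $\omega_i$ give

$$Ee^{\kappa nT_r/4}\le E\sup_\beta\exp\Big\{\frac\kappa4\sum_{i=1}^n(\omega_ia_i-\kappa m_i)\Big\}.$$

For fixed samples and fixed $\beta$, the mean over the signs is at most

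$$\exp\sum_i\left(\kappa^2a_i^2/32-\kappa^2m_i/4\right)\le1.$$

The $I_\beta$ are indicators of half-spaces in the variable $\sigma x$. By Sauer's lemma they produce at most $\Pi=(2en/(d+1))^{d+1}$ patterns on the two samples. Hence $Ee^{\kappa nT_r/4}\le\Pi$.

By (2.2) and (2.3),

$$\sup_\beta\left[\pm(G_n-G)(\beta)-2\kappa N(\beta)\right]\le T:=\int T_r\,w(r)\,dr.$$

Jensen's inequality for the density $w/W$ yields $Ee^{\kappa nT/(4W)}\le\Pi$. Markov's inequality, applied for both signs, proves the bound. The last assertion follows because $N\le W$ and $\kappa$ is arbitrary. ■

**Theorem 2.1** Assume **(c1)**–**(c3)** and $\varepsilon<\min\{\alpha_Q,1-2\alpha\}$. There is a constant $C$ such that the following holds for all $\beta_0\in\mathcal B$, all $q$, all $0<\delta<1$ and all

$$n\ge CB\big(d\ln(2B)+\ln(1/\delta)\big). \tag{2.7}$$

With probability at least $1-\delta$, the minimum of (1.5) is attained, and every minimizer $\beta=bv$ satisfies

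$$B/C\le1+\|\beta\|\le CB,\qquad\|v-u\|\le C/B,\qquad D(\beta,\beta_0)\le C\,D(\beta_0,\beta_0). \tag{2.8}$$

**Proof.** A small $\kappa\le(\alpha_Q-\varepsilon)/4$ will be fixed at the end, and the constants in (I)–(III) do not depend on it. If the constant in (2.7) is large enough in terms of $\kappa$, Lemma 2.2 gives with probability at least $1-\delta$

$$|G_n-G|\le2\kappa N+\kappa/B\quad\text{on }\mathbb R^d. \tag{2.9}$$

We work on this event and put $\mathcal S=\{\beta:G_n(\beta)\le1/B\}$.

(I) Since $e_u(x)\le\varepsilon+e^{-|t_0|}$, formulas (2.2) and (2.4) give $G\ge(\alpha_Q-\varepsilon)N-C/B$. By (2.9) and Lemma 2.1,

$$N(\beta)\le C/B,\qquad\theta+1/\bar b\le C/B\qquad\text{for }\beta\in\mathcal S. \tag{2.10}$$

It remains to bound $b$ from above. We shall find a constant $K$ such that every $\beta\in\mathcal S$ with $b\ge KB$ has a competitor $\beta'$ with

$$G(\beta)-G(\beta')\ge c/B,\qquad N(\beta')\le C/B. \tag{2.11}$$

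(II) Let first $\nu(v)>R$ and $b\ge R$, where $R\ge\mu+2$ is a large constant. This can occur only in the model with intercept. By symmetry, assume that the intercept of $v$ is positive. We have

$$\Pr(Y=0)\ge\tfrac12(1-\varepsilon)\Pr(x^Tu<0)\ge2c_1$$

for some constant $c_1>0$. Choose $\tau$ with $\pi(\tau)=1-c_1$, and put $\beta'=(\tau,0,\dots,0)^T$. Then

$$G(\beta)-G(\beta')=E\int_\tau^t(\pi(r)-Y)\,w(r)\,dr\ge c_1V(\tau)-EV(t).$$

The intercept of $v$ is at least $3/4$, and its slope vector has norm at most $1/R$. Markov's inequality gives $\Pr(x^Tv<1/2)\le C/R$, and so $EV(t)\le V(R/2)+C/R$. We fix $R$ so that this is at most $c_1V(\tau)/2$.

In the present case $\theta>\theta_0$, so (2.10) forces $B\le C$. Hence $N(\beta')\le W\le C/B$, and (2.11) holds.

(III) Let now $\nu(v)\le R$, and put $\Gamma(b)=G(bv)-\lim_{z\to\infty}G(zv)$. The calculation leading to (2.4), with $v$ in place of $u$, gives

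$$\Gamma(b)=E\left[\ell(|t|)-e_v(x)V(|t|)\right],\qquad e_v(x)\ge(1-\varepsilon)\,\pi(-t_0\operatorname{sign}t).$$

By Lemma 2.1 (I) and (2.1), $E\ell(|t|)\le2\alpha Mf_v(0)/b+C/b^2$ and

$$E\,\pi(-t_0\operatorname{sign}t)V(|t|)=\int_0^\infty V(br)\left[f_v(r)-h_v(r)+h_v(-r)\right]dr\ge\frac{Mf_v(0)}b-\frac{CB}{b^2}.$$

Therefore, for all $b>0$,

$$-\frac Cb\le\Gamma(b)\le-(1-2\alpha-\varepsilon)\frac{Mf_v(0)}b+\frac{CB}{b^2}.$$

As $\varepsilon<1-2\alpha$, there are constants $K_1,c_2>0$ with $\Gamma(K_1B)\le-2c_2/B$. There is also $K\ge R$ such that $\Gamma(b)\ge-c_2/B$ for $b\ge KB$. Thus $\beta'=K_1Bv$ satisfies the first inequality in (2.11). The second follows from Lemma 2.1 (II) and (2.10).

(IV) For small enough $\kappa$, (2.9)–(2.11) give $G_n(\beta)\ge\inf G_n+c/B$ for all $\beta\in\mathcal S$ with $b\ge KB$. Outside $\mathcal S$ we have $G_n\ge\inf G_n+1/B$. By continuity the infimum is attained, and only at points of $\mathcal S$ with $b<KB$. Now (2.8) follows from (2.10) and Lemma 2.1 (III). ■

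**Remark 2.1** For clean normal data without intercept, Chardon et al. (2024) show that the MLE needs a sample size of order $B(d+\ln(1/\delta))$ merely to exist with probability $1-\delta$. Condition (2.7) exceeds this by at most a factor of order $\ln(2B)$.

**Remark 2.2** For $\varepsilon=0$ and $\beta\ne\beta_0$,

$$G(\beta)-G(\beta_0)=E\int_{t_0}^t(\pi(r)-\pi(t_0))\,w(r)\,dr>0.$$

Together with Theorem 2.1 and Lemma 2.2, this shows that all $w$-estimators are consistent in the clean model.

**Theorem 2.2** Under **(c1)**–**(c3)** we have $0<\alpha_Q\le\alpha$, and every $w$-estimator has the breakdown point

$$\varepsilon^*=\min\{\alpha_Q,\ 1-2\alpha\}. \tag{2.12}$$

**Proof.** Lemma 2.1 (II) gives $\alpha_Q>0$. Taking $\beta=bu$ with $b\to\infty$ in (2.2), and using Lemma 2.1 (I) and (2.1), we get $\alpha_Q\le\alpha$. By Theorem 2.1, all levels below (2.12) are resisted. Since the family (1.1) grows with $\varepsilon$, it suffices to exclude the following two ranges.

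(I) Let $\alpha_Q<\varepsilon<1/2$. Choose $u$ and $\beta^*$ such that the corresponding $s^*$ satisfies $EH_\varepsilon(s^*)=-2c_3<0$. Take $\beta_0$ in the direction $u$ and $q=1-\pi(t_0)$. Then $e_u\ge\varepsilon$, so $G(\beta^*)\le-2c_3$ for every $B$.

By Lemma 2.2, with probability tending to one every minimizer $\beta$ has $G(\beta)\le-c_3$. Since $G\ge-N$, it then satisfies $N(\beta)\ge c_3$. Lemma 2.1 (III) gives

$$D(\beta,\beta_0)\ge c\,c_3B\,D(\beta_0,\beta_0).$$

As $B$ is arbitrary, the level $\varepsilon$ is not resisted.

(II) Let $1-2\alpha<\varepsilon<\alpha_Q$ and $q=I(x^Tu>0)$. Then $e_u\le\eta:=(1-\varepsilon)/2<\alpha$. By (2.1), (2.4) and Lemma 2.1 (I), there is $b_0$ such that for $\theta\le\theta_0$ and $b\ge b_0$,

$$G(\beta)\ge EH_\eta(s)\ge EH_\eta(|t|)\ge\frac{2(\alpha-\eta)Mf_v(0)}b-\frac C{b^2}\ge\frac cb .$$

The proof of (2.10) used only $\varepsilon<\alpha_Q$. Fix $B$ so large that (2.10) implies $\theta\le\theta_0$ and $b\ge b_0$. With probability tending to one, every minimizer then satisfies

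$$c/b\le G(\beta)\le\sup|G_n-G|.$$

By Lemma 2.2, the probability that a minimizer exists in any given bounded set tends to zero. By (1.3), $D(\beta,\beta_0)\to\infty$ as $\|\beta\|\to\infty$. Hence the level $\varepsilon$ is not resisted. ■

Formula (2.12) resembles the balance between implosion and explosion for M-estimators of scale (cf. Huber (1981)), with $1/\|\beta\|$ in the role of the scale.

## 3 Optimal smoothing

We evaluate $\alpha_Q$ for two families of designs.

**(d1)** There is no intercept, **(c2)** holds, and every $|x^Tv|$ has a nonincreasing density on $(0,\infty)$.

**(d2)** There is an intercept, $\xi\sim N(0,I_{d-1})$, and $\mu\le1$.

The centred normal and Student distributions mentioned after **(c3)** satisfy **(d1)**. The estimators and the deviance are compatible with linear changes of the regressors. Hence **(d2)** covers all centred nonsingular normal regressors, with true intercepts bounded in absolute value by the standard deviation of $x^T\beta_0$. The fitted intercept is not restricted.

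**Theorem 3.1** Under **(d1)**, $\alpha_Q=\alpha$ for every weight satisfying **(c3)**. In the model with intercept, $\xi\sim N(0,I_{d-1})$ and $w=w_a$, $a>0$, the equality $\alpha_Q=\alpha$ holds if and only if $\mu\le1$.

**Proof.** Put $H=H_\alpha$. The equality holds if and only if $EH(s)\ge0$ for all unit $u\in\mathcal B$ and all $\beta$. A nonnegative, nonincreasing, integrable function $p$ on $(0,\infty)$ is a mixture of indicators of intervals $(0,r)$. So for such $p$ and bounded $F$,

$$\int_0^rF\ge0\ \text{ for all }r>0\quad\Longrightarrow\quad\int_0^\infty Fp\ge0. \tag{3.1}$$

(I) On $(0,\infty)$ the derivative $H'(r)=(\alpha-\pi(-r))w(r)$ is first negative and then positive, and $H(\infty)=0$. Hence $H$ changes sign at most once, from plus to minus. Since $\int_0^\infty H=0$ by (2.1), all integrals $\int_0^rH$ are nonnegative. Under **(d1)**, (2.1) and (3.1) give $EH(s)\ge EH(|t|)\ge0$.

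(II) We turn to the normal model and first eliminate the parameter $a$. Put $A=a^2+(a+1)^2$ and

$$L(z)=(1-|z|)e^{-|z|}+4\big(1-e^{-|z|}\big)I(z<0).$$

For $r\ge0$, direct calculation gives

$$AH(r)=(a+1)e^{-(a+1)r}-ae^{-ar}=\int_a^{a+1}L(\tau r)\,d\tau .$$

By (2.1), the inequality $w_a(r)\ge2e^{-(a+1/2)r}$ and Jensen's inequality,

$$A\left[H(-r)-H(r)\right]=(2a+1)\int_0^rw_a\ge4\big(1-e^{-(a+1/2)r}\big)\ge\int_a^{a+1}4(1-e^{-\tau r})\,d\tau .$$

Consequently,

$$AH(z)\ge\int_a^{a+1}L(\tau z)\,d\tau\quad\text{for all }z,\text{ with equality for }z\ge0. \tag{3.2}$$

For $\mu\le1$ it therefore suffices to prove $EL(s)\ge0$ for all $u$ and $\beta$.

By continuity we may assume that the slope vector of $\beta$ is nonzero. Replacing $(u,\beta)$ by $(-u,-\beta)$ if necessary, we can write $t=\gamma(\nu-\zeta)$ with $\gamma>0$, $\nu\ge0$ and $\zeta\sim N(0,1)$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The variable $|\nu-\zeta|$ has the density $2\phi(\nu)g(r)$, where $g(r)=e^{-r^2/2}\cosh\nu r$. Thus $EL(|t|)=2\phi(\nu)J_1$, where

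$$J_1=\int_0^\infty(1-\gamma r)e^{-\gamma r}g(r)\,dr=-\int_0^\infty re^{-\gamma r}g'(r)\,dr,\qquad g'(r)=(\nu\tanh\nu r-r)\,g(r). \tag{3.3}$$

(III) If $\nu\le1$, then $g'\le0$ and so $EL(s)\ge EL(|t|)\ge0$.

If $\nu>1$, then (3.3) gives $\gamma^3J_1\to-2(\nu^2-1)<0$ as $\gamma\to\infty$. For $\mu>1$, take $u$ with offset $\mu$ and let $\beta$ be a large positive multiple of $u$. Then $s=|t|$, and (3.2) gives $EH(s)<0$. This proves the necessity of $\mu\le1$.

(IV) It remains to treat $\mu\le1$ and $\nu=1+\Delta$ with $\Delta>0$. On the event $\{\sigma=-1,\ \zeta<\nu\}$ we have $s<0$. Since $\Pr(\sigma=-1)\ge\Phi(-1)$, this event has probability at least $\Pr(1<\zeta<\nu)$.

On $\{\zeta<\nu\}$ the function $1-e^{-|t|}$ is positive and decreasing in $\zeta$. Its integral over the event above is therefore at least its integral over $\{1<\zeta<\nu\}$. Hence

$$EL(s)\ge EL\big(t\operatorname{sign}(1-\zeta)\big)=2\phi(\nu)(J_1+J_2),\qquad J_2=2\int_0^\Delta(1-e^{-\gamma r})\,e^{\nu r-r^2/2}\,dr. \tag{3.4}$$

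For $0\le r\le\Delta$ we have $\nu r-r^2/2\ge r$. For $\gamma\le2$ the last integrand is thus at least $2\sinh(\gamma r/2)\ge\gamma r$. As $J_2$ increases with $\gamma$,

$$J_2\ge\min\{\gamma,2\}\,\Delta^2. \tag{3.5}$$

We show that the right side of (3.4) is nonnegative by considering three cases.

*Case $\nu\ge\sqrt3$.* The region $\zeta>\nu$ contributes a nonnegative amount by (3.1), because $\int_0^rL=re^{-r}$. Further, $L\ge1$ on $(-\infty,0)$ and $L\ge-e^{-2}$ on $(0,\infty)$. So the right side of (3.4) is at least

$$\Phi(\sqrt3)-(1+e^{-2})\Phi(1)>0.958-0.956>0.$$

*Case $\nu<\sqrt3$, $\gamma\le5/4$.* Split $\cosh\nu r$ in the first integral of (3.3) into two exponentials. The term with $e^{-\nu r}$ is nonnegative by (3.1). Put $z=\gamma-\nu$ and $m=\int_0^\infty e^{-zr-r^2/2}\,dr$. Since $\int_0^\infty re^{-zr-r^2/2}\,dr=1-zm$, the other term gives

$$2J_1\ge(1+\gamma z)\,m-\gamma .$$

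Here $1+\gamma z=1+\gamma^2-\gamma\nu\ge\gamma(1-\Delta)>0$. From $e^{-zr}\ge1-zr$ and $\int_0^\infty e^{-r^2/2}\,dr>5/4$ we get $m\ge5/4-z\ge1+\Delta$. Thus $2J_1\ge-\gamma\Delta^2$, and (3.5) yields $J_1+J_2\ge0$.

*Case $\nu<\sqrt3$, $\gamma>5/4$.* Since $\nu\tanh\nu r-r$ is concave on $(0,\infty)$, the function $g$ rises from $1$ to a maximum $1+\Omega$ and then decreases. As $re^{-\gamma r}\le1/(e\gamma)$, formula (3.3) gives $J_1\ge-\Omega/(e\gamma)$. It suffices to show $\Omega\le4\Delta^2$, for then

$$J_1+J_2\ge\Big(\frac54-\frac{16}{5e}\Big)\Delta^2>0.$$

Consecutive coefficients of $\sinh^2y/y^2$, as a power series in $y^2$, have ratios at most $1/3$. Hence $(1-y^2/3)\sinh^2y\le y^2$, which for $y\ge0$ is equivalent to $\tanh y\le y(1+2y^2/3)^{-1/2}$. Integrating, and putting $z=(1+2\nu^2r^2/3)^{1/2}$, we obtain

$$\ln g(r)\le\frac32(z-1)-\frac{3(z^2-1)}{4\nu^2}\le\omega:=\frac34\Big(\nu-\frac1\nu\Big)^2=\frac34\Big(1+\frac1\nu\Big)^2\Delta^2 .$$

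So $\Omega\le e^\omega-1$. If $\nu\le1.4$, then $\omega\le3\Delta^2<1/2$ and $\Omega\le1.3\,\omega\le4\Delta^2$. If $1.4<\nu<\sqrt3$, then $\omega\le\min\{1,\,2.21\Delta^2\}$ and $\Omega\le(e-1)\omega\le4\Delta^2$. ■

We can now answer the question posed in the introduction.

**Theorem 3.2** Under **(d1)** or **(d2)**, for every $a>0$ and $1\le k\le\infty$, the $(a,k)$-Med estimator has the breakdown point

$$\varepsilon^*=\frac{\min\{a^2,\ 2a+1\}}{a^2+(a+1)^2}. \tag{3.6}$$

This equals $1/5$ for the uniform smoothing $a=1$, and $1/3$ for $a=1+\sqrt2$. Under **(c1)** and **(c2)**, no estimator resists the level $1/3$.

**Proof.** Formula (3.6) follows from (1.7) and Theorems 2.2 and 3.1.

The last assertion is an instance of the standard argument with overlapping contamination neighbourhoods. Take a unit vector $u\in\mathcal B$ and put $p_m=\pi(m\,x^Tu)$. The identity

$$\tfrac23\cdot\tfrac12+\tfrac13p_m=\tfrac23p_m+\tfrac13(1-p_m)$$

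shows that, for $\varepsilon=1/3$, the parameters $0$ and $mu$ can generate the same data. If an estimator resisted this level, then for every $m$ some $\beta$ would satisfy

$$D(\beta,0)\le K\ln2,\qquad D(\beta,mu)\le K\,D(mu,mu).$$

By (1.3), the first inequality gives $E|t|\le2K\ln2$, and hence $D(\beta,mu)\ge\lambda(2K\ln2)$. This contradicts the second inequality for large $m$, since $D(mu,mu)\to0$. ■

**Remark 3.1** The bound on the offset and the cleanness of the regressors cannot be dropped. Fix $\varepsilon>0$. If all offsets are allowed, take $\beta_0=(\tau,0,\dots,0)^T$ with large $\tau$. Then for each $m\ge1$ the parameters $\beta_0$ and $m\beta_0$ can generate the same model (1.1). If instead the pair $(x,Y)$ may be contaminated, the same holds for any $\beta_0$ with large $B$, because the two clean laws are within total variation distance $C/B$. In both situations the last proof, with $\beta_0$ in place of $0$, shows that every estimator has $\varepsilon^*=0$.

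**Remark 3.2** The value $1/3$ is compatible with full efficiency, by the familiar device of cross-checking (cf. He and Wang (1996)). Use the MLE if it lies within distance one of the $(1+\sqrt2,k)$-Med estimator, and use the latter otherwise. A displacement of length at most one changes $v$ by at most $4/\bar b$, so (2.8) is preserved up to constants. By Remark 2.2, in the clean model the combined estimator equals the MLE with probability tending to one. Under **(d1)** or **(d2)** it is thus asymptotically efficient at each $\beta_0$ and has $\varepsilon^*=1/3$.

## 4 Robustness of the competing estimators

The estimator of Morgenthaler (1992), understood as the root of its equation which minimizes (1.5), has $\psi_i(r)=Y_i-\pi(r)$ and $w(r)=\sqrt{\pi(r)\pi(-r)}$. Differentiating the criterion of Bianco and Yohai (1996) with a function $\varrho$ gives the same $\psi_i$ and

$$w(r)=\pi(-r)\,\varrho'(\lambda(r))+\pi(r)\,\varrho'(\lambda(-r)).$$

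Hobza et al. (2008) use $\varrho'(z)=\max\{1-z,0\}$ for the BY-estimator. For the CH-estimator of Croux and Haesbroeck (2003) they use $\varrho'(z)=\exp(-\sqrt{\max\{z,1/2\}})$. All three weights satisfy **(c3)**.

The MLE has $w\equiv1$ and needs a separate argument. For $q=1-\pi(t_0)$ and $0<\varepsilon\le1/2$, the expected deviance on contaminated data is at least $\varepsilon E|t|$, and it equals $\ln2$ at $\beta=0$. Its minimizer, to which the MLE converges by convexity, therefore has $E|t|\le(\ln2)/\varepsilon$. By (1.3), the clean deviance of this minimizer stays bounded away from zero as $B\to\infty$. Hence the MLE has $\varepsilon^*=0$.

| Estimator | MLE | CH | Morgenthaler | BY | Med, $a=1$ | Med, $a=1+\sqrt2$ |
|---|---|---|---|---|---|---|
| $\varepsilon^*$ | $0$ | $0.02$ | $0.07$ | $0.14$ | $1/5$ | $1/3$ |

Table 4.1: Breakdown points under **(d1)**. The three decimals are rounded numerical values of (1.6). Under **(c1)** and **(c2)** the unrounded values are upper bounds. The entries for the MLE and the Med-estimators are exact also under **(d2)**.

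The four normal-regressor models simulated by Hobza et al. (2008) have offsets $1$, $0.58$, $0.28$ and $0$, so all of them satisfy **(d2)**. For $\varepsilon=0.1$ and $n=1000$, the mean absolute errors in each of their Tables 4.3–4.6 decrease in the order MLE, CH, Morgenthaler, BY, Med. This is the order of increasing breakdown points in Table 4.1.

Those authors also observed that enhancement sometimes increases the error under contamination. By (2.4) and Theorem 2.2, it changes neither the expected criterion nor the breakdown point. The distribution of the smoothing noise changes both.

Our results concern global minimizers and do not address their computation. We have also left open whether the Med-estimator resists the critical level $\varepsilon=1/5$ itself.
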